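# A counting proof of submodularity for persistent monitoring of Poisson events

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the reward that Rezazadeh and Kia introduced for multi-agent persistent monitoring. A scan of a node earns the probability that a Poisson event has occurred there since the previous scan, and simultaneous scans of a node are paid once. Their main theorem states that the total reward is a monotone submodular function of the set of dispatched policies. Their proof rests on Karamata's inequality and a chain of auxiliary results. We prove the theorem, for constant and time-varying rates, from one observation: if every scan reads an event counter at its node, the reward is the expected number of distinct nonzero readings. The proof needs no concavity, majorization or auxiliary lemma. A separate short argument covers their later extension to nondecreasing concave rewards that vanish at zero.

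*Keywords:* Multi-agent systems, Persistent monitoring, Submodular optimization, Coverage functions.

## 1. INTRODUCTION

When a few mobile sensors watch many locations, the value of a visit depends on what the rest of the team does. A scan that closely follows another is unlikely to find anything new, and an early scan takes reward away from a later one. Routes can still be assigned greedily, with a performance guarantee, if the team reward is monotone and submodular. In this paper we give a short explanation of why the reward has these properties when events arrive according to Poisson processes.

We work in the setting of Rezazadeh and Kia [1]. Agents travel between finitely many nodes, and each scan earns the probability that at least one event has occurred at the node since it was last scanned. The main theorem of that paper [1, Theorem 4] states that the total reward is monotone and submodular in the set of policies. Its proof is omitted there, but the appendix lists the ingredients: Karamata's inequality, two corollaries, and two lemmas on merging sequences of visit times. The proof appears in the journal version [2], which also allows concave increasing rewards.

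Rewards that recover with the time since the last visit also occur in the recharging bandits of Kleinberg and Immorlica [3]. Recently, Zolfimoselo, Geroliminis and Kamgarpour [4] reported that a discrete-time traffic-monitoring reward of this type is monotone submodular for a class of recovery profiles that includes the exponential one. Their proof is in an appendix that we were unable to consult, so our comparison of proofs is with [1, 2], and we claim no priority over that appendix.

Instead of comparing the gaps of different schedules, we count events. We attach to each policy a random finite set that does not depend on the other policies, and we show that the team reward is the expected size of the union of these sets. Both properties can be read off this identity. The strategy of fixing a random outcome, finding a coverage function and averaging is well known from Kempe, Kleinberg and Tardos [5]. The submodularity of coverage and facility location functions is classical [6], and we verify it where it is used. Our contribution is to represent the monitoring reward in these forms.

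## 2. PRELIMINARIES

*Notation:* We write $|\mathcal S|$ for the size of a finite set, $P$ for probability and $\mathrm E$ for expectation. Empty sums and empty maxima are zero.

*Poisson process:* Let $\lambda\ge 0$ be locally integrable. A Poisson process with rate $\lambda$, started at $t_0$, is an integer-valued process $C$ with nondecreasing paths and $C(t_0)=0$. The only fact about its distribution that we need in the main proof is

$$
P\big(C(b)>C(a)\big)=1-\mathrm e^{-\int_a^b\lambda(\tau)\,\mathrm d\tau},\qquad t_0\le a\le b; \tag{1}
$$

see [7]. For a constant rate, the right-hand side is $1-\mathrm e^{-\lambda(b-a)}$.

*Submodular function:* For a finite set $\mathcal P$ and a function $g:2^{\mathcal P}\to\mathbb R$, the marginal gain of $\mathsf q\in\mathcal P$ at $\bar{\mathcal P}\subseteq\mathcal P$ is

$$
\Delta_g(\mathsf q\,|\,\bar{\mathcal P})=g(\bar{\mathcal P}\cup\{\mathsf q\})-g(\bar{\mathcal P}).
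$$

**Definition 1.** The function $g$ is *monotone increasing* if all its marginal gains are nonnegative. It is *submodular* if $\Delta_g(\mathsf q\,|\,\mathcal P_1)\ge\Delta_g(\mathsf q\,|\,\mathcal P_2)$ whenever $\mathcal P_1\subseteq\mathcal P_2\subseteq\mathcal P$ and $\mathsf q\in\mathcal P\setminus\mathcal P_2$.

## 3. PROBLEM DEFINITION

### 3.1 Problem setting

Let $\mathcal V$ be a finite set of nodes. Node $i$ has a locally integrable event rate $\lambda_i\ge0$, which may vary with time. It also has a fixed time $t_{i,0}$ at which it was last scanned before planning began.

A *scan* is a pair $(i,t)$ with $i\in\mathcal V$ and $t\ge t_{i,0}$. A *policy* $\mathsf p$ assigns finitely many scans to one agent, and we write $(i,t)\in\mathsf p$ when $(i,t)$ is one of them. The corridors, travel times and processing times in [1] only determine which policies are feasible. We therefore let $\mathcal P$ be an arbitrary finite set of policies.

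As in [1], scans are scored as follows.

**Assumption 1.** A scan of node $i$ at time $b$ earns

$$
r_i(a,b)=1-\mathrm e^{-\int_a^b\lambda_i(\tau)\,\mathrm d\tau}, \tag{2}
$$

where $a$ is the time of the preceding scan of that node by any agent. Simultaneous scans of a node are paid once, and a scan at time $t_{i,0}$ earns nothing.

### 3.2 Objective statement

For $\bar{\mathcal P}\subseteq\mathcal P$, let $\mathcal T_i(\bar{\mathcal P})$ be the set of times after $t_{i,0}$ at which some policy in $\bar{\mathcal P}$ scans node $i$. List these times as $t_{i,1}<\dots<t_{i,m_i}$. The team reward of [1, Eq. (6)], with its terms grouped by node, is

$$
\mathsf R(\bar{\mathcal P})=\sum_{i\in\mathcal V}\sum_{k=1}^{m_i}r_i(t_{i,k-1},t_{i,k}). \tag{3}
$$

The dispatch problem is to maximize (3) with at most one policy per agent. Our objective is to show that $\mathsf R$ is monotone increasing and submodular on all of $2^{\mathcal P}$.

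## 4. A COUNTING APPROACH TO SUBMODULARITY

Imagine that each node displays the number of events that have occurred there so far. Something has happened since the previous scan exactly when the display shows a new number.

**Theorem 1** (Submodularity of the Poisson reward; [1, Theorem 4]). *Let $\mathcal P$ be a finite set of policies scored according to Assumption 1, with constant or time-varying rates. Then the reward (3) is monotone increasing and submodular over $\mathcal P$.*

*Proof.* For each node $i$, fix a Poisson process $C_i$ with rate $\lambda_i$, started at $t_{i,0}$. The same processes are used for all policies. Let

$$
D_{\mathsf p}=\big\{(i,C_i(t)) : (i,t)\in\mathsf p,\ C_i(t)>0\big\}
$$

be the set of nonzero readings taken by policy $\mathsf p$, each labeled by its node.

Given $\bar{\mathcal P}$, the readings at node $i$ satisfy

$$
0=C_i(t_{i,0})\le C_i(t_{i,1})\le\dots\le C_i(t_{i,m_i}).
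$$

The number of distinct nonzero values in this chain equals the number of strict inequalities in it. By (1), the $k$th inequality is strict with probability $r_i(t_{i,k-1},t_{i,k})$. Taking expectations and summing over the nodes gives

$$
\mathsf R(\bar{\mathcal P})=\mathrm E\,\Big|\bigcup_{\mathsf p\in\bar{\mathcal P}}D_{\mathsf p}\Big|. \tag{4}
$$

Hence

$$
\Delta_{\mathsf R}(\mathsf q\,|\,\bar{\mathcal P})=\mathrm E\,\Big|D_{\mathsf q}\setminus\bigcup_{\mathsf p\in\bar{\mathcal P}}D_{\mathsf p}\Big|, \tag{5}
$$

which is nonnegative and can only decrease as $\bar{\mathcal P}$ grows. $\square$

The proof treats a whole policy at once. Interleaved routes, repeated visits, simultaneous scans, and the first and last scans of a node need no separate cases, because the union in (4) accounts for all of them.

Since $\mathsf R(\emptyset)=0$, Theorem 1 supplies the hypotheses of the greedy bound used in [1]. Repeatedly adding a policy of largest marginal gain, among those of the agents not yet assigned, collects at least half of the optimal reward over $\mathcal P$ [8].

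**Remark 1** (Other event processes). The Poisson law entered only through (1). The same proof applies to arbitrary counting processes $C_i$ with $C_i(t_{i,0})=0$, provided (2) is replaced by $r_i(a,b)=P(C_i(b)>C_i(a))$. Neither independent increments nor independence between nodes is required.

The journal version [2] replaces (2) by a concave function of the elapsed time and adds a nonnegative term for each policy. Theorem 1 does not depend on this extension. For completeness, we give it a short proof in Appendix A.

**Theorem 2** (Concave rewards; [2, Theorem 3.1 in the arXiv version]). *For each node $i$, let $\psi_i:[0,\infty)\to[0,\infty)$ be nondecreasing and concave with $\psi_i(0)=0$. Define $\mathsf R$ by (3) with $r_i(a,b)=\psi_i(b-a)$. Then, for any finite set of policies $\mathcal P$ and any fixed numbers $\beta_{\mathsf p}\ge0$, the function $\mathsf R(\bar{\mathcal P})+\sum_{\mathsf p\in\bar{\mathcal P}}\beta_{\mathsf p}$ is monotone increasing and submodular over $\mathcal P$.*

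No continuity at zero is assumed. The normalization $\psi_i(0)=0$ loses nothing: (3) never evaluates $\psi_i(0)$, and lowering that value to zero preserves concavity and monotonicity.

## 5. DEMONSTRATIVE EXAMPLE

Consider one node with constant rate $\ln2$, last scanned at time $0$, so that a gap of length $x$ earns $1-2^{-x}$. Let $\mathsf p$ scan at times $1$ and $3$, and let $\mathsf q$ scan at time $2$. From (3),

$$
\mathsf R(\{\mathsf q\})=\tfrac34,\qquad \mathsf R(\{\mathsf p\})=\tfrac54,\qquad \mathsf R(\{\mathsf p,\mathsf q\})=\tfrac32 .
$$

The gain of $\mathsf q$ thus falls from $3/4$ to $1/4$ when $\mathsf p$ is present.

Formula (5) gives these gains directly. Alone, $\mathsf q$ contributes a reading when $C(2)>0$, which has probability $3/4$. In the presence of $\mathsf p$, it contributes one when $C(1)<C(2)<C(3)$, which has probability $\tfrac12\cdot\tfrac12=\tfrac14$. The reward that $\mathsf q$ takes away from the scan at time $3$ requires no separate calculation.

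## 6. CONCLUSION AND FUTURE WORK

We showed that the Poisson monitoring reward of [1] is the expected number of distinct nonzero counter readings taken by the team. This identity proves monotonicity and submodularity, for constant and time-varying rates, without the majorization arguments of [1, 2]. It does not by itself reduce the number of routes that a greedy planner must examine. Whether the explicit coverage form can speed up that search is left for future work.

## REFERENCES

[1] N. Rezazadeh and S. S. Kia, "A sub-modular receding horizon approach to persistent monitoring for a group of mobile agents over an urban area," *IFAC-PapersOnLine*, vol. 52, no. 20, pp. 217–222, 2019.

[2] N. Rezazadeh and S. S. Kia, "A sub-modular receding horizon solution for mobile multi-agent persistent monitoring," *Automatica*, vol. 127, p. 109460, 2021. Also arXiv:1908.04425.

[3] R. Kleinberg and N. Immorlica, "Recharging bandits," in *IEEE Symposium on Foundations of Computer Science*, 2018.

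[4] Y. Zolfimoselo, N. Geroliminis, and M. Kamgarpour, "Cooperative multi-agent reinforcement learning with submodular trajectory rewards," arXiv:2611.04774, 2026.

[5] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pp. 137–146, 2003.

[6] G. Nemhauser, L. Wolsey, and M. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Mathematical Programming*, vol. 14, pp. 265–294, 1978.

[7] J. F. C. Kingman, *Poisson Processes*. Oxford University Press, 1993.

[8] M. Fisher, G. Nemhauser, and L. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study*, vol. 8, pp. 73–87, 1978.

## Appendix A.

*Proof of Theorem 2.* The additive term contributes the constant $\beta_{\mathsf q}\ge0$ to the gain of $\mathsf q$, and both properties are preserved by sums. It therefore suffices to treat the reward of one node $i$, whose index we drop.

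Put $u_0=t_{i,0}$, and let $u_1<\dots<u_n$ be the elements of $\mathcal T(\mathcal P)$, that is, all candidate scan times. For $1\le j\le n$, define

$$
w_j(t)=\begin{cases}\psi(t-u_{j-1})-\psi(t-u_j), & t\ge u_j,\\ 0, & t<u_j.\end{cases}
$$

Since $\psi$ is nondecreasing, $w_j\ge0$. Since the increments of a concave function over intervals of a fixed length are nonincreasing, $w_j$ is nonincreasing on $[u_j,\infty)$. The maximum of $w_j$ over $\mathcal T(\bar{\mathcal P})$ is thus attained at the first scan at or after $u_j$, and it is zero if there is no such scan.

Let $u_a<u_b$ be consecutive elements of $\{u_0\}\cup\mathcal T(\bar{\mathcal P})$. Then $u_b$ is the first scan at or after $u_j$ exactly when $a<j\le b$, and these terms telescope:

$$
\sum_{j=a+1}^{b}w_j(u_b)=\psi(u_b-u_a)-\psi(0)=\psi(u_b-u_a).
$$

Summing over consecutive pairs shows that the reward of the node is the facility location function

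$$
\sum_{j=1}^n\max_{\mathsf p\in\bar{\mathcal P}}W_j(\mathsf p),\qquad\text{where}\quad W_j(\mathsf p)=\max_{t\in\mathcal T(\{\mathsf p\})}w_j(t).
$$

The marginal gain of $\mathsf q$ is therefore

$$
\sum_{j=1}^n\max\Big\{0,\ W_j(\mathsf q)-\max_{\mathsf p\in\bar{\mathcal P}}W_j(\mathsf p)\Big\},
$$

which is nonnegative and can only decrease as $\bar{\mathcal P}$ grows. $\square$
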